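# Multi-Armed Bandits with a Typical Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-armed bandit (MAB) problem with cost subsidy, an agent seeks the cheapest of $K$ arms whose mean reward is at least $1-\alpha$ times the highest mean. The worst-case regret over $T$ rounds grows like $T^{2/3}$, but the hard instances are built around the value of $\alpha$. We ask how many subsidy factors can be hard for a single instance. For every law of $\alpha$ supported away from $0$ and $1$, we determine the minimax average regret up to constant factors, in terms of a concentration function of the law. One algorithm, which does not know the law, attains all of these rates. For uniform $\alpha$, the rate is $\Theta(\sqrt{KT(K+\log T)})$ when $T\ge K^4$. When $K^2\le T\le K^4$, one instance can force regret $\Omega(K^{1/3}T^{2/3})$ at a constant fraction of all subsidy factors. For fixed $K$, regret $O(\sqrt{T\log T})$ is attainable exactly when the distribution function of $\alpha$ is $1/2$-Hölder. Finally, for fixed $\alpha$ and a uniform prior on the means, the optimal Bayesian regret is $\Theta(T^{1/3}\log^{2/3}T)$, while Thompson Sampling with the correct prior incurs $\Omega(\sqrt T)$.

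## 1 Introduction

The stochastic MAB problem asks an agent to collect reward from $K$ arms with unknown means, and its minimax regret is of order $\sqrt{KT}$. Sinha et al. (2021) introduced a variant in which arms have known costs and the agent will give up a fraction $\alpha$ of the best reward in order to pay less. They proved a lower bound of $\Omega(K^{1/3}T^{2/3})$ for each fixed $\alpha<1$. They also matched it, up to a factor $\sqrt{\log T}$, with an explore-then-commit algorithm.

In that lower bound the adversary moves last. It sees $\alpha$ and places a cheap arm exactly on the boundary of what the agent tolerates. The two applications that motivated the model suggest a different order of moves.

**SMS Routing.** A business sets one tolerance and applies it in many regions. The delivery rates of the carriers in a region do not depend on that choice. A region that is hard at a tolerance of $10\%$ may be easy at $9\%$ and at $11\%$.

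**Ad Audiences.** Click rates are also unaffected by the tolerance, but they are small. Since the tolerance is multiplicative, small means make different values of $\alpha$ hard to tell apart. One market could then be hard for a wide range of tolerances.

This raises the question that we study: *if the instance is fixed first, for how many subsidy factors can it be hard, and how hard?*

### 1.1 Problem Formulation

An instance $I$ has known costs $0\le c_1\le\dots\le c_K\le1$. Its rewards are drawn independently from unknown distributions on $[0,1]$ with means $\mu_1,\dots,\mu_K$. Write $h=\max_i\mu_i$ and $\beta=1-\alpha$. Arm $i$ is *feasible* if $\mu_i\ge\beta h$, and $i_*$ is the first feasible arm.

A policy $\pi$ knows $T$, $\alpha$ and the costs, and pulls arm $\pi_t$ in round $t$. We use the sum of the quality regret and the cost regret of Sinha et al. (2021):

$$
\mathrm{Reg}_\pi(\alpha,I)=\mathbf E\sum_{t=1}^T\Big[(\beta h-\mu_{\pi_t})^++(c_{\pi_t}-c_{i_*})^+\Big].
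$$

Call $i$ a *frontier arm* if $\mu_i>\mu_j$ for all $j<i$. These are the arms that can serve as $i_*$. A frontier arm has the *breakpoint* $1-\mu_i/h$, which we take to be $0$ if $h=0$. Let $\gamma=\gamma(\alpha,I)\in[0,1]$ be the distance from $\alpha$ to the nearest breakpoint.

Let $\mathcal I(K,m,h_0)$ be the class of $K$-armed instances with at most $m$ frontier arms and $h\ge h_0$. Taking $m=K$ and $h_0=0$ gives all instances. For a probability law $\nu$ on $[0,1]$, the *minimax average regret* is

$$
\mathcal R(\nu)=\inf_\pi\ \sup_{I\in\mathcal I(K,m,h_0)}\ \int\mathrm{Reg}_\pi(\alpha,I)\,d\nu(\alpha).
$$

**Order of Moves.** The adversary knows $\pi$ and $\nu$ and chooses all costs and reward distributions. Only the realized $\alpha$ is hidden from it. Both regrets are measured at that same $\alpha$, so the agent receives no extra tolerance.

**Notation.** Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. We set

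$$
W=K+\log T,\qquad \rho_h=\min\Big\{1,\Big(\frac{W}{Th^2}\Big)^{1/3}\Big\},
$$

with $\rho_0=1$. We write $\nu_m(\rho)$ for the supremum of the $\nu$-measure of a union of $m$ closed intervals of length $\rho$. For $m=1$ this is Lévy's concentration function.

### 1.2 Related Work

**Bandits with Cost Subsidy.** Juneja et al. (2025, 2026) give instance-dependent lower bounds, together with the algorithms PE-CS and COF, which have logarithmic regret. Their upper bounds contain terms of order $\Delta^{-2}\log T$ for reward gaps $\Delta\le h$. These terms exceed $T^{2/3}$ once $h\le T^{-1/3}$. Even for constant $h$, truncating them at $T$ and integrating across a breakpoint gives at least order $\sqrt T$. To our knowledge, the best previous bound on $\mathcal R(\nu)$ over all instances is the worst-case bound $O(K^{1/3}T^{2/3}\sqrt{\log T})$, even for uniform $\nu$.

**Smoothed and Bayesian Analysis.** Randomizing part of an adversarial input is the idea of smoothed analysis (Spielman and Teng, 2004). Here only one number is random. Its concentration function plays the role of a margin condition, as in Goldenshluger and Zeevi (2009). For ordinary bandits with smooth priors, Lai (1987) found Bayesian regret of order $\log^2T$. The exponent $1/3$ below has a precedent in Chernoff's (1961, 1965) sequential test for the sign of a mean, whose Bayes risk scales as the $2/3$ power of the sampling cost.

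**Pure Exploration.** Mason et al. (2020) and Al Marjani et al. (2022) identify all arms within a tolerance of the best. Their sample complexities also depend on the distance to a breakpoint. Harding and Kandasamy (2025) trade sampling cost against identification error. We use median elimination (Even-Dar et al., 2006), and we follow Karnin et al. (2013) in using it to find a reference arm in each phase.

### 1.3 Our Contributions

**A Formula for Every Law.** Let $3\le m\le K$, $T\ge K^2$ and $h_0\le1/2$. For every $\nu$ supported on $[a,1-a]$, we prove that

$$
\mathcal R(\nu)\asymp\sqrt{TW}\ \sup_{\rho_1\le\rho\le\rho_{h_0}}\frac{\nu_m(\rho)}{\sqrt\rho},\tag{1}
$$

with constants that depend only on $a>0$. There is no logarithmic gap between the bounds.

**Lower Bound.** We construct instances that are hard near order $m$ different subsidy factors at once. For uniform $\alpha$ and $T\ge K^4$, they force regret $\Omega(K\sqrt T)$, a factor $\sqrt K$ above ordinary bandits.

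**Adaptive Explore-Then-Commit.** One algorithm attains (1) without knowing $\nu$, $m$ or $h_0$. Its regret, as a function of $\alpha$, is concentrated in spikes of width $\rho_h$ around the breakpoints. Away from the breakpoints its regret is logarithmic in $T$.

**Random Instances.** For fixed $\alpha$ and a uniform prior, the same algorithm has Bayesian regret of the optimal order, and Thompson Sampling is polynomially worse.

### 1.4 Outline

Section 2 examines existing algorithms. Section 3 gives the lower bound and Section 4 the algorithm. Section 5 derives (1), its consequences, and the Bayesian result. The remaining proofs are in the appendices.

## 2 Performance of Existing Algorithms

Sinha et al. (2021) study three algorithms. CS-ETC begins by pulling every arm $(T/K)^{2/3}$ times. CS-UCB and CS-TS pull every arm once, and then pull the cheapest arm whose score is at least $\beta$ times the highest score. For an arm with $n_i$ pulls, the CS-UCB score is $\min\{1,\hat\mu_i+\sqrt{2\log T/n_i}\}$. The CS-TS score is a posterior sample, here under independent uniform priors on Bernoulli means.

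Averaging over $\alpha$ does not improve the worst-case exponent of any of them.

**Theorem 1.** *Fix $K\ge2$. Consider the instance with costs $(0,1,\dots,1)$ in which every arm is Bernoulli with mean $1/(2T)$. For every $\alpha\in[0,1)$, as $T\to\infty$, CS-ETC has regret $\Omega(T^{2/3})$, and CS-UCB and CS-TS have regret $\Omega(T)$.*

*Proof Sketch.* With probability at least $1/2$, all observed rewards are zero. The scores then reflect only uncertainty, so a neglected expensive arm soon disqualifies the cheap one. Appendix C has the details.

This instance has no breakpoint in $(0,1]$. A good algorithm must therefore also recognize when the rewards are too small for further exploration to pay.

## 3 Lower Bound

For any policy, some instance is hard on a large set of subsidy factors.

**Theorem 2.** *Let $0<a<1/2$, let $\nu$ be supported on $[a,1-a]$, and let $3\le m\le K$, $T\ge K^2$ and $\rho\in[\rho_1,1]$. Put $q=\min\{1/2,\sqrt{W/(T\rho^3)}\}$. For every policy $\pi$ there is a Bernoulli instance $I\in\mathcal I(K,m,q)$ such that*

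$$
\nu\Big\{\alpha:\ \mathrm{Reg}_\pi(\alpha,I)\ge\frac{a^2}{64}\sqrt{\frac{TW}{\rho}}\Big\}\ \ge\ \frac{a^2}{48}\,\nu_m(\rho).
$$

### 3.1 Proof Overview

As in Sinha et al. (2021), we hide a slightly better arm among many expensive ones. We replace their single cheap arm by a ladder of cheap arms, placed where $\nu$ has the most mass. We also add a safe arm of intermediate cost.

Let $\eta=a^2\rho/2$. Consider the cells $((k-1)\eta,k\eta]$, $k\in\mathbb Z$, that meet $[a,1-a]$. Select the $\lfloor(m-1)/2\rfloor$ cells most likely to contain $\beta=1-\alpha$, or all the cells if there are fewer. Let $\beta_1<\dots<\beta_p$ be their right endpoints. These lie in $(0,1)$.

**Definition 1 (Ladder instances).** The Bernoulli instance $I_0$ has the following arms.

| Arms | Cost | Mean |
|---|---|---|
| ladder arms $j=1,\dots,p$ | $j/(2p+2)$ | $\beta_jq$ |
| safe arm $p+1$ | $1/2$ | $q$ |
| top arms $k=p+2,\dots,K$ | $1$ | $q$ |

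For each top arm $k$, the instance $I_k$ raises the mean of arm $k$ to $(1+a\rho)q$. The random instance $J$ equals $I_0$ with probability $1/2$, and is otherwise a uniformly chosen $I_k$.

These instances do not depend on $\alpha$, and they have at most $p+2\le m$ frontier arms.

**Lemma 1.** *If $1-\alpha$ lies in a selected cell, then $\mathrm{Reg}_\pi(\alpha,J)\ge\frac{a^2}{64}\sqrt{TW/\rho}$ with probability at least $1/4$ over $J$.*

Suppose $\beta$ lies in the cell of ladder arm $j$. That arm is feasible in $I_0$ and infeasible in every $I_k$. To accept it, the agent must examine most top arms, which gives the term $K$ in $W$.

To reject it, the agent needs a polynomially small error probability, since a wrong rejection incurs a cost in every round. The evidence must come from arm $k$, and the safe arm makes each pull of arm $k$ count as cost regret. This gives the term $\log T$. Appendix B proves Lemma 1 and Theorem 2.

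## 4 Adaptive Explore-Then-Commit Algorithm

Estimating $h$ to relative accuracy $\rho$ takes about $W/(h\rho^2)$ pulls. Ignoring a relative error $\rho$ loses about $Th\rho$ in quality. These balance at $\rho_h$. Our algorithm, CS-AETC, refines its estimate until either its candidate is clearly feasible or it reaches this balance.

The algorithm works with the root means $s_i=\sqrt{\mu_i}$. With $s=\sqrt h$ and $b=\sqrt\beta$, feasibility reads $s_i\ge bs$. On this scale, confidence widths do not depend on the unknown means (Lemma 2). An estimate $\hat s_i$ is always the square root of the empirical mean of arm $i$, computed from the pulls of the current step only.

The subroutine $\mathrm{Select}(\varepsilon,\lambda)$ is median elimination. It starts with all $K$ arms. In stage $l=1,2,\dots$, it takes $\lceil4(\lambda+l+1)l^2(l+1)^2/\varepsilon^2\rceil$ fresh samples of each remaining arm and keeps the empirically better half, rounded up. It returns the last remaining arm.

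> **Algorithm 1: CS-AETC** (halted after $T$ pulls)
>
> Set $L=3\log T$, $\varepsilon_0=1$, $\ell_0=0$, $z_0=T/W$, and the candidate $i=1$.
>
> For phases $r=1,2,\dots$, set $\varepsilon_r=2^{-r}$, $n_r=\lceil L/\varepsilon_r^2\rceil$ and $\lambda_r=1+\log z_{r-1}$.
>
> 1. **Search.** Let $j_r=\mathrm{Select}(\varepsilon_r,\lambda_r)$.
> 2. **Calibrate.** Pull $j_r$ exactly $n_r$ times. Set $\ell_r=(\hat s_{j_r}-\varepsilon_r)^+$ and $z_r=T\varepsilon_r^3(\ell_r+\varepsilon_r)/W$.
> 3. **Test.** Pull the candidate repeatedly. If, after its $n$-th pull, $i<K$ and $\hat s_i+\sqrt{L/n}<b\ell_r$, replace $i$ by $i+1$ and restart this step. The step ends when a candidate survives $n_r$ pulls.
> 4. **Commit.** If (a) $\hat s_i\ge b\ell_r+4\varepsilon_r$ or (b) $z_r\le1$, pull $i$ in all remaining rounds.

The comparison in Step 3 is the optimistic feasibility test of Sinha et al. (2021), applied in cost order as in Juneja et al. (2025).

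The quantity $z_r$ estimates the ratio of the quality still at stake to the cost of another phase. It decides when to give up. It also sets the confidence of the next search, in the spirit of Auer and Ortner (2010). A failed search can cause an infeasible arm to be accepted, but it cannot cause a feasible arm to be rejected. The search therefore needs only constant confidence near the balance point. This is why $K$ and $\log T$ add in the bound.

**Theorem 3.** *Let $K\ge2$ and $T\ge K^2$. For every instance $I$ and every $\alpha\in[0,1]$,*

$$
\mathrm{Reg}_{\text{CS-AETC}}(\alpha,I)\le C\min\left\{\frac{\sqrt{TW}\,\rho_h}{\max\{\gamma,\rho_h\}^{3/2}},\ \frac{K\log T}{h\gamma^2}\right\}.
$$

The proof is in Appendix C. The first bound places a spike of height $\sqrt{TW/\rho_h}$ and width $\rho_h$ at each breakpoint. Large means give tall, narrow spikes, and small means give low, wide ones.

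## 5 Performance with Random Subsidy Factors and Random Instances

### 5.1 Arbitrary Laws

**Theorem 4.** *Let $0<a<1/2$, let $\nu$ be supported on $[a,1-a]$, and let $3\le m\le K$ and $T\ge K^2$.*

*(i) For $0\le h_0\le1/2$, formula (1) holds and is attained by CS-AETC.*

*(ii) Let $\sqrt{TW}\le x\le W^{1/3}T^{2/3}$. On every $I\in\mathcal I(K,m,0)$, CS-AETC satisfies*

$$\nu\{\alpha:\mathrm{Reg}(\alpha,I)>Cx\}\le2\,\nu_m(TW/x^2).$$

*For every policy, some $I\in\mathcal I(K,m,0)$ satisfies*

$$\nu\{\alpha:\mathrm{Reg}(\alpha,I)\ge a^2x/64\}\ge\tfrac{a^2}{48}\,\nu_m(TW/x^2).$$

*Both upper bounds have absolute constants and hold for every law on $[0,1]$.*

*Proof.* For an integer $k\ge1$, the set $\{\alpha:\gamma\le k\rho\}$ is covered by $2km$ intervals of length $\rho$. Its measure is therefore at most $2k\nu_m(\rho)$. Theorem 3 and Lemma 5 now bound the average regret on $I$ by

$$C\sqrt{TW}\,\nu_m(\rho_h)/\sqrt{\rho_h}.$$

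Since $\rho_h\in[\rho_1,\rho_{h_0}]$, this is the upper bound in (i). For each $\rho$ in this interval, the number $q$ in Theorem 2 is at least $h_0$. That theorem gives the lower bound in (i).

For (ii), put $\rho=TW/x^2\in[\rho_1,1]$. Theorem 3 gives $\mathrm{Reg}\le C\sqrt{TW/\gamma}$, so $\mathrm{Reg}>Cx$ implies $\gamma<\rho$. This event has measure at most $2\nu_m(\rho)$. The lower bound is Theorem 2. ∎

Part (ii) answers our opening question. For uniform $\alpha$, the fraction of subsidy factors at which one instance can force regret of order $x$ is of order $\min\{1,mTW/x^2\}$.

### 5.2 Uniform and Singular Laws

**Corollary 1.** *Under the conditions of Theorem 4(i), let $\nu$ be uniform on an interval of length $w$ inside $[a,1-a]$. Then*

$$
\mathcal R(\nu)\asymp\min\left\{W^{1/3}T^{2/3},\ \sqrt{\frac{mTW}{w}},\ \frac mw\,W^{2/3}\Big(\frac T{h_0}\Big)^{1/3}\right\}.
$$

*The same holds, with $w=1$ and absolute constants, for the uniform law on $[0,1]$.*

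*Proof.* Put $M=m/w$. Then $\nu_m(\rho)/\sqrt\rho=\min\{M\sqrt\rho,1/\sqrt\rho\}$. Its supremum over $[\rho_1,\rho_{h_0}]$ is $\min\{\rho_1^{-1/2},\sqrt M,M\sqrt{\rho_{h_0}}\}$. Since $M\ge1$, the cap at $1$ in the definition of $\rho_{h_0}$ does not affect this minimum. For the lower bound on $[0,1]$, restrict the integral to $[1/4,3/4]$. ∎

For $\alpha$ uniform on $[0,1]$, this gives the following rates.

| Setting | Minimax average regret |
|---|---|
| all instances, $K^2\le T\le K^4$ | $\Theta(K^{1/3}T^{2/3})$ |
| all instances, $T\ge K^4$ | $\Theta\big(\sqrt{KT(K+\log T)}\big)$ |
| highest mean at least $1/2$, $T\ge K^4$ | $\Theta\big(K(K+\log T)^{2/3}T^{1/3}\big)$ |

In the second row, one factor $\sqrt K$ comes from the arms to be examined and the other from the breakpoints. The hardest instances have small means, of order $\sqrt{K^3W/T}$. At that scale, neighboring spikes just touch.

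**Corollary 2.** *Fix $3\le m\le K$, $h_0=0$ and a law $\nu$ on $[a,1-a]$, and let $T\to\infty$. Then $\mathcal R(\nu)=O(\sqrt{T\log T})$ if and only if the distribution function of $\nu$ is $1/2$-Hölder. If $\nu_1(\rho)\asymp\rho^d$ with $0\le d\le1/2$, then*

$$\mathcal R(\nu)\asymp T^{(2-d)/3}(\log T)^{(1+d)/3}.$$

*Proof.* In (1), use $\nu_1\le\nu_m\le m\nu_1$ and $\rho_1\asymp(\log T/T)^{1/3}\to0$. The Hölder condition is equivalent to $\sup_{0<\rho\le1}\nu_1(\rho)/\sqrt\rho<\infty$. ∎

The usual worst-case model, in which $\nu$ is a point mass, is the endpoint $d=0$.

### 5.3 Random Instances

Theorem 3 holds for each pair $(\alpha,I)$, so it also applies when the instance is the random part.

**Theorem 5.** *Fix $K\ge3$, $\alpha\in(0,1)$ and costs $c_1<\dots<c_K$. Let the arms be Bernoulli with independent means uniform on $[0,1]$. As $T\to\infty$, the optimal expected regret is $\Theta(T^{1/3}\log^{2/3}T)$, and CS-AETC attains this order. CS-TS, which here uses the correct prior, has expected regret $\Omega(\sqrt T)$.*

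The constants may depend on $K$, $\alpha$ and the costs. The proof is in Appendix C.

## 6 Conclusion and Future Work

At long horizons, regret of order $T^{2/3}$ can be forced only in narrow windows around the breakpoints of an instance. We have determined how much probability these windows can carry, and have given one algorithm that is optimal for every law supported away from $0$ and $1$.

Our formula does not describe laws that concentrate near the endpoints. For example, the regret at $\alpha=1$ is zero. Other remaining questions are the leading constant in Theorem 5, which would parallel the formula of Lai (1987), and whether Theorem 3 can be attained without knowing $T$.

## References

- A. Al Marjani, T. Kocák, and A. Garivier. On the complexity of all ε-best arms identification. arXiv:2202.06280, 2022.
- P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.
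- H. Chernoff. Sequential tests for the mean of a normal distribution. *Fourth Berkeley Symposium*, 1961. Part III: *Annals of Mathematical Statistics*, 36, 1965.
- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.
- A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 19, 2009.
- M. O. Harding and K. Kandasamy. Balancing performance and costs in best arm identification. arXiv:2505.20583, 2025.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- I. Juneja, C. Joe-Wong, and O. Yağan. Pairwise elimination with instance-dependent guarantees for bandits with cost subsidy. *ICLR*, 2025.
- I. Juneja, C. Joe-Wong, and O. Yağan. Cost-ordered feasibility for multi-armed bandits with cost subsidy. arXiv:2605.07171, 2026.
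- Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15, 1987.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- B. Mason, L. Jain, A. Tripathy, and R. Nowak. Finding all ε-good arms in stochastic bandits. *NeurIPS*, 2020.
- D. Sinha, K. A. Sankararaman, A. Kazerouni, and V. Avadhanula. Multi-armed bandits with cost subsidy. *AISTATS*, 2021. arXiv:2011.01488.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *JACM*, 51, 2004.

# Supplementary Material

## A Technical Lemmas

Write $\mathrm{kl}(x,y)$ for the relative entropy between Bernoulli distributions with means $x$ and $y$. Lemmas 2 and 4 are standard. Lemma 3 is the usual analysis of median elimination, extended to the whole tail.

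**Lemma 2 (Concentration of root means).** *Let $\hat\mu$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. For $x\ge0$, each of the events $\sqrt{\hat\mu}\ge\sqrt\mu+x$ and $\sqrt{\hat\mu}\le\sqrt\mu-x$ has probability at most $e^{-nx^2}$.*

*Proof.* Theorem 1 of Hoeffding (1963) gives $\Pr(\hat\mu\ge y)\le e^{-n\,\mathrm{kl}(y,\mu)}$ for $y\ge\mu$. It gives the same bound for $\Pr(\hat\mu\le y)$ when $y\le\mu$. Put $A=\sqrt{y\mu}+\sqrt{(1-y)(1-\mu)}$. By Jensen's inequality,

$$\mathrm{kl}(y,\mu)\ge-2\log A\ge2(1-A)\ge(\sqrt y-\sqrt\mu)^2.\qquad∎$$

**Lemma 3 (Median elimination).** *For $\varepsilon\le1$ and $\lambda\ge1$, $\mathrm{Select}(\varepsilon,\lambda)$ uses at most $CK\lambda/\varepsilon^2$ pulls. Its output $j$ satisfies $\Pr(s-s_j>x\varepsilon)\le e^{-\lambda x^2}$ for all $x\ge1$.*

*Proof.* If stage $l$ is run, it has at most $K2^{2-l}$ arms. Summing over $l$ bounds the number of pulls.

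Consider a stage with arm set $S$, best root mean $v$, and $n$ pulls per arm. Given $y>0$, call an arm bad if its root mean is below $v-y$. If only bad arms survive, then either the best arm has estimate at most $v-y/2$, or at least $|S|/2$ bad arms have estimates above $v-y/2$. By Lemma 2 and Markov's inequality, this has probability at most $3e^{-ny^2/4}$.

In stage $l$, take $y=x\varepsilon/(l(l+1))$. These values sum to at most $x\varepsilon$. The failure probabilities sum to at most $\sum_{l\ge1}3e^{-(\lambda+l+1)x^2}\le e^{-\lambda x^2}$. ∎

**Lemma 4 (Change of measure).** *Let two Bernoulli instances differ only in the mean of arm $k$, which is $x$ in the first and $y\in(0,1)$ in the second. Let $P$ and $Q$ be the respective laws of the history under one policy, and let $N_k$ count the pulls of arm $k$. If $P(A)\ge1/2$ and*

$$D\ge\mathbf E_P[N_k]\,\frac{(x-y)^2}{y(1-y)},$$

*then $Q(A)\ge e^{-2D}/4$.*

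*Proof.* We have $\mathrm{KL}(P,Q)=\mathbf E_P[N_k]\,\mathrm{kl}(x,y)$ (Lattimore and Szepesvári, 2020, Lemma 15.1). This is at most $D$, since relative entropy is bounded by the $\chi^2$-divergence. By data processing,

$$D\ge\mathrm{kl}(P(A),Q(A))\ge\tfrac12\log(1/Q(A))-\log2.\qquad∎$$

**Lemma 5 (Averaging a spike).** *If $\Pr(\gamma\le2^j\rho)\le2^jA$ for all integers $j\ge0$, then $\mathbf E[\rho\max\{\gamma,\rho\}^{-3/2}]\le8A/\sqrt\rho$.*

*Proof.* Split into the events $\gamma\le\rho$ and $2^j\rho<\gamma\le2^{j+1}\rho$. The expectation is at most $A\rho^{-1/2}\big(1+\sum_{j\ge0}2^{j+1}2^{-3j/2}\big)\le8A\rho^{-1/2}$. ∎

## B Proof of Lower Bound

**Proof of Lemma 1.** Put $R=\sqrt{TW/\rho}$ and $\theta=a^2/64\le1/256$. Since $\rho\ge\rho_1$, the number $\tilde q=\sqrt{W/(T\rho^3)}$ is at most $1$, so $\tilde q/2\le q\le\tilde q$. Hence

$$
T\eta q\ge a^2R/4,\qquad \rho^2q\le W/R.\tag{2}
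$$

The two possible means of a top arm lie in $[q,3/4]$ and differ by $a\rho q$. In either direction, the factor multiplying $\mathbf E_P[N_k]$ in Lemma 4 is therefore at most $4a^2\rho^2q\le W/R$.

Fix $\alpha$ with $\beta\in(\beta_j-\eta,\beta_j]$. Since $\nu$ is supported on $[a,1-a]$, we consider only $\beta\in[a,1-a]$. Let $E$ be the event that arms $1,\dots,j$ together receive at least $T/2$ pulls. Subscripts $0$ and $k$ refer to the instances $I_0$ and $I_k$.

In $I_0$, arm $j$ is feasible. Each pull of a later arm has cost regret at least $\sigma=1/(2p+2)$, and each pull of a top arm has cost regret at least $1/2$. Thus

$$
\mathrm{Reg}_0\ge\frac{\sigma T}2P_0(E^c),\qquad \mathrm{Reg}_0\ge\frac12\sum_{k\text{ top}}\mathbf E_0N_k.\tag{3}
$$

Since $p\le1/\eta$ and $p\le(K-1)/2$, we have $\sigma\ge\eta/4$ and $\sigma\ge1/(2K)$.

In $I_k$, arms $1,\dots,j$ fall short of feasibility by at least

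$$q\big(\beta(1+a\rho)-\beta_j\big)\ge q(a^2\rho-\eta)=q\eta.$$

The safe arm is feasible, because $\beta(1+a\rho)\le(1-a)(1+a)<1$. Using (2),

$$
\mathrm{Reg}_k\ge\frac{a^2R}8P_k(E),\qquad \mathrm{Reg}_k\ge\frac12\mathbf E_kN_k.\tag{4}
$$

If $\mathrm{Reg}_0\ge\theta R$, the lemma holds. So assume $\mathrm{Reg}_0<\theta R$. It suffices to show that $\mathrm{Reg}_k\ge\theta R$ for at least half of the top arms.

*Case 1: $K\ge\log T$.* By (2), $\sigma T\ge a^2R/16$. So (3) gives $P_0(E^c)\le32\theta/a^2=1/2$. There are at least $K/3$ top arms. By (3), at least half of them have $\mathbf E_0N_k\le12\theta R/K$.

For these arms, Lemma 4 applies with $D=24\theta$, since $W\le2K$. It gives $P_k(E)\ge e^{-48\theta}/4\ge1/8$. By (4), $\mathrm{Reg}_k\ge\theta R$.

*Case 2: $K<\log T$.* Suppose $\mathrm{Reg}_k<\theta R$ for some top arm $k$. By (4), $P_k(E^c)\ge1/2$ and $\mathbf E_kN_k\le2\theta R$. Apply Lemma 4 in the opposite direction, with $D=4\theta\log T\ge2\theta W$. It gives $P_0(E^c)\ge T^{-8\theta}/4$. By (3),

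$$
\mathrm{Reg}_0\ge\frac{T^{31/32}}{16\log T}\ge\frac{(2\log T)^{1/3}T^{2/3}}{256}\ge\theta R.
$$

The second inequality uses $\log T\le2T^{1/5}$, and the third uses $R\le W^{1/3}T^{2/3}$. This contradicts our assumption. ∎

**Proof of Theorem 2.** A union of $m$ intervals of length $\rho$ meets at most $m(\rho/\eta+2)\le3m/a^2$ cells. We selected either all the cells or at least $m/4$ of the most likely ones. So $\beta$ lies in a selected cell with probability at least $a^2\nu_m(\rho)/12$.

Draw $\alpha$ and $J$ independently. By Lemma 1, $\mathrm{Reg}_\pi(\alpha,J)\ge\theta R$ with probability at least $a^2\nu_m(\rho)/48$. By Fubini's theorem, some value of $J$ achieves this probability. ∎

## C Performance of Algorithms

### Proof of Theorem 1

The regret is the expected number $N$ of pulls of arms $2,\dots,K$. The claim for CS-ETC follows from its exploration phase.

For the other two algorithms, condition on all $T$ rewards being zero. This event has probability at least $1/2$ and is independent of the policy's internal randomness.

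*CS-UCB.* Either $N\ge T/2$, or $n_1\ge T/2-1$ at the last pull of arm 1. In the second case, for large $T$, the score of arm 1 at that pull is below $\beta$. The score of arm 2 must then be below $1$, and comparing the two scores gives $n_2\ge\beta^2n_1$. In both cases $N=\Omega(T)$.

*CS-TS.* The score $Y_i$ has the concave distribution function $F_i(x)=1-(1-x)^{n_i+1}$. If $n_1\ge n_2$, arm 1 is rejected with probability at least

$$\mathbf EF_1(\beta Y_2)\ge\beta\,\mathbf EF_2(Y_2)=\beta/2.$$

If $\Pr(N\ge T/4)\ge1/2$, we are done. Otherwise, in every round $t\ge T/2+1$, we have $n_1\ge n_2$ with probability at least $1/2$. So $\mathbf EN=\Omega(T)$ again. ∎

### Proof of Theorem 3

For the analysis, let the phases run to completion even if they need more than $T$ pulls, and charge $T$ further pulls to the committed arm. This can only increase the regret. The regret of one pull is at most $2$.

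The assumption $T\ge K^2$ gives $W\le T$, so $\lambda_r\ge1$ in every phase that is run. Since $\ell_r+\varepsilon_r\le1$, we have $z_r\le T8^{-r}$. Hence $\lambda_r\le1+\log T$, there are at most $\lceil\log_8T\rceil$ phases, and $n_r\le4LT^{2/3}+1$.

**Accurate phases.** Call a phase *accurate* if every estimate in its Steps 2 and 3 is within $\sqrt{L/n}$ of its root mean, where $n$ is the number of samples in the estimate. By Lemma 2 and a union bound over phases, arms and sample counts, all phases are accurate with probability at least $1-C/T$. The complementary event contributes at most $C$ to the regret.

Let $G_r$ be the event that phase $r$ is started and all earlier phases were accurate. Let $G_0$ be the sure event. Put $X_r=(s-s_{j_r})/\varepsilon_r$ and $X_0=0$. Given the history before phase $r$, Lemma 3 gives

$$
\Pr(X_r>x)\le e^{-\lambda_rx^2}\quad(x\ge1),\qquad \mathbf EX_r^2\le C,\qquad \mathbf E(X_r-1)^+\le e^{-\lambda_r}\le\frac1{z_{r-1}}.\tag{5}
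$$

Below, we bound the regret of an accurate phase by a nonnegative function of $X_r$ and the earlier history. We then drop the requirement that phase $r$ be accurate before taking expectations. Thus (5) is never conditioned on the accuracy of phase $r$.

Suppose $G_r$ holds and phase $r$ is accurate. Then

$$
0\le s-\ell_r\le(2+X_r)\varepsilon_r,\qquad s\le(2+X_r)(\ell_r+\varepsilon_r).\tag{6}
$$

These inequalities also hold for $r=0$.

A feasible arm is never replaced, because $\hat s_i+\sqrt{L/n}\ge s_i\ge bs\ge b\ell_r$. So the candidate always satisfies $i\le i_*$, and Steps 3 and 4 incur no cost regret.

A candidate that survives $n$ pulls has $\hat s_i+\sqrt{L/n}\ge b\ell_r$. This includes the case $i=K$, since then $i=i_*$. By (6),

$$
bs-s_i\le(2+X_r)\varepsilon_r+2\sqrt{L/n}.\tag{7}
$$

The quality regret of one pull of arm $i$ is $(b^2s^2-s_i^2)^+\le2s(bs-s_i)^+$.

**Regret of one phase.** There are four contributions.

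*Steps 1 and 2.* By Lemma 3, these contribute at most $C(K\lambda_r+W)/\varepsilon_r^2$.

*Step 3.* The first pull of a candidate has regret at most $s$. By (7), each candidate contributes at most

$$
s+2s\sum_{n=1}^{n_r-1}\Big[(2+X_r)\varepsilon_r+2\sqrt{L/n}\Big]\le\frac{CsL(1+X_r)}{\varepsilon_r}.
$$

There are at most $K$ candidates, so the conditional expectation of the total is at most $CKsL/\varepsilon_r$.

*Commitment by rule (b).* By (7), $bs-s_i\le(4+X_r)\varepsilon_r$. By (6) and $z_r\le1$, the regret is at most

$$
2T(2+X_r)(\ell_r+\varepsilon_r)(4+X_r)\varepsilon_r\le2(4+X_r)^2\,W/\varepsilon_r^2.
$$

Its conditional expectation is at most $CW/\varepsilon_r^2$.

*Commitment by rule (a).* Here $s_i\ge b\ell_r+3\varepsilon_r$, so $bs-s_i\le(X_r-1)\varepsilon_r$. The regret is at most $2Ts\varepsilon_r(X_r-1)^+$. By (5), and by (6) for phase $r-1$, its conditional expectation is at most

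$$
\frac{Ts\,\varepsilon_{r-1}}{z_{r-1}}\le(2+X_{r-1})\frac W{\varepsilon_{r-1}^2}.
$$

Since $G_r\subseteq G_{r-1}$, integrating over $G_r$ gives at most $C\Pr(G_{r-1})W/\varepsilon_r^2$.

Let $\Lambda_r$ be any deterministic upper bound for $\lambda_r$ on $G_r$. Adding the contributions gives

$$
\mathrm{Reg}\le C+C\sum_{r\ge1}\Pr(G_{r-1})\left[\frac{K\Lambda_r+W}{\varepsilon_r^2}+\frac{KsL}{\varepsilon_r}\right].\tag{8}
$$

**Number of phases.** Write $\rho=\rho_h$ and define

$$
\varepsilon_*=(W\rho/T)^{1/4},\qquad\bar\varepsilon=\varepsilon_*\max\{1,\gamma/\rho\}.
$$

Since $Th^2\rho^3\le W$, we have $\varepsilon_*\ge\rho s$, with equality if $\rho<1$. Consequently

$$s\max\{\gamma,\rho\}\le\bar\varepsilon\le1.$$

Whenever $\ell_r\le s$, we also have

$$
z_r\le\frac{T\varepsilon_r^3(s+\varepsilon_r)}W\le\Big(\frac{\varepsilon_r}{\varepsilon_*}\Big)^3+\Big(\frac{\varepsilon_r}{\varepsilon_*}\Big)^4.\tag{9}
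$$

We claim that

$$
\Pr(G_{r+1})\le\exp\Big(-\frac{\bar\varepsilon^2}{16\varepsilon_r^2}\Big)\qquad\text{whenever }\varepsilon_r\le\bar\varepsilon/20.\tag{10}
$$

If $\gamma\le\rho$, then $\bar\varepsilon=\varepsilon_*$. By (9), rule (b) applies in an accurate phase $r$, so $G_{r+1}$ is empty.

If $\gamma>\rho$, then $\rho<1$ and $\bar\varepsilon=\gamma s$. Every arm $i\le i_*$ satisfies $|\mu_i-\beta h|\ge\gamma h$. Indeed, $i_*$ is a frontier arm, and every earlier arm has mean at most that of some infeasible frontier arm. Dividing by $s_i+bs\le2s$ gives

$$|s_i-bs|\ge\bar\varepsilon/2\qquad\text{for all }i\le i_*.$$

Suppose that $G_r$ holds, phase $r$ is accurate, and $X_r\le\bar\varepsilon/(4\varepsilon_r)$. By (7), the surviving candidate has $bs-s_i\le\bar\varepsilon/5+\bar\varepsilon/4<\bar\varepsilon/2$. It must therefore be $i_*$. Its estimate satisfies

$$\hat s_i\ge bs+\bar\varepsilon/2-\varepsilon_r\ge b\ell_r+4\varepsilon_r,$$

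so rule (a) applies. Thus $G_{r+1}$ requires $X_r>\bar\varepsilon/(4\varepsilon_r)$, and (5) proves (10).

By (10), $\Pr(G_{r-1})\le C\min\{1,(\varepsilon_r/\bar\varepsilon)^3\}$ for all $r\ge1$. Summing two geometric series gives

$$
\sum_{r\ge1}\Pr(G_{r-1})\,\varepsilon_r^{-u}\le C\bar\varepsilon^{-u}\qquad\text{for }u\in\{1,3/2,2\}.\tag{11}
$$

**The two bounds.** First take $\Lambda_r=1+\log T$. Then (8) and (11) give

$$\mathrm{Reg}\le\frac{CK\log T}{\bar\varepsilon^2}\le\frac{CK\log T}{h\gamma^2}.$$

Next, (9) allows the choice $\Lambda_r=C(1+\sqrt{\varepsilon_r/\varepsilon_*})$. Since $\bar\varepsilon\ge\varepsilon_*$, (8) and (11) give

$$
\mathrm{Reg}\le C+C\frac W{\varepsilon_*^2}\Big(\frac{\varepsilon_*}{\bar\varepsilon}\Big)^{3/2}+C\frac{KLs}{\bar\varepsilon}\le C\,\frac{\sqrt{TW}\rho+KL}{\max\{\gamma,\rho\}^{3/2}}.
$$

The last step uses $W/\varepsilon_*^2=\sqrt{TW/\rho}$ and $\max\{\gamma,\rho\}\le1$.

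Finally, $\rho\ge(W/T)^{1/3}$ and $K\le W\le2\sqrt T$. Therefore

$$\sqrt{TW}\rho\ge W(T/W)^{1/6}\ge K(\sqrt T/2)^{1/6}\ge KL/C,$$

and the term $KL$ can be absorbed. ∎

### Proof of Theorem 5

In this proof, constants may depend on $K$, $\alpha$ and the costs.

**Upper bound.** Given $h$ and the identity of the best arm, the other ratios $\mu_i/h$ are independent and uniform on $[0,1]$. Hence

$$\Pr(\gamma\le x\mid h)\le\mathbf 1\{\alpha\le x\}+2Kx\le(1/\alpha+2K)x.$$

By Theorem 3 and Lemma 5, the expected regret given $h$ is at most

$$C\sqrt{TW\rho_h}\le CW^{2/3}(T/h)^{1/3}.$$

Since $\mathbf Eh^{-1/3}<\infty$, the upper bound follows.

**Pairs of instances.** For $0<\eta\le\min\{\alpha/16,\beta/8\}$, let $U_\eta$ be the set of mean vectors satisfying

$$
\mu_K\in[\tfrac14,\tfrac12],\qquad\mu_1\in[\beta\mu_K,\beta\mu_K+\eta],\qquad\mu_i\in[(1-\tfrac\alpha2)\mu_K,\mu_K]\quad(1<i<K).
$$

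Its volume is $\Omega(\eta)$. For $\mu\in U_\eta$, obtain $\mu'$ by adding $2\eta/\beta$ to $\mu_K$. This map preserves volume.

Under $\mu$, arm 1 is optimal. Under $\mu'$, arm 1 falls short of feasibility by at least $\eta$, and arm 2 is optimal. Both means of arm $K$ lie in $[1/4,3/4]$. So Lemma 4 applies in either direction with $D=C\eta^2\,\mathbf E_PN_K$.

**Lower bound for all policies.** Take $\eta=(\log T/T)^{1/3}$ and a small constant $\theta\le1/4$. Let $E$ be the event that arm 1 is pulled at least $T/2$ times.

Suppose $\mathrm{Reg}(\mu')<\theta T\eta$. Then $P_{\mu'}(E^c)\ge1/2$ and $\mathbf E_{\mu'}N_K\le\theta T\eta/(c_K-c_2)$. For small enough $\theta$, we may take $D=\frac1{12}\log T$. Hence $P_\mu(E^c)\ge T^{-1/6}/4$, and for large $T$,

$$\mathrm{Reg}(\mu)\ge(c_2-c_1)T^{5/6}/8\ge\theta T\eta.$$

So $\mathrm{Reg}(\mu)+\mathrm{Reg}(\mu')\ge\theta T\eta$ for every $\mu\in U_\eta$. Integrating over $U_\eta$ gives expected regret $\Omega(T\eta^2)=\Omega(T^{1/3}\log^{2/3}T)$.

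**Lower bound for CS-TS.** In each round $t>K$, CS-TS pulls the optimal arm of a posterior sample. Given the history, $\pi_t$ and $i_*$ are therefore independent and identically distributed. In particular,

$$\Pr(i_*=1,\pi_t\ne1)=\Pr(i_*\ne1,\pi_t=1).$$

Take $\eta=T^{-1/2}$. By Lemma 4, $P_\mu(\pi_t\ne1)+P_{\mu'}(\pi_t=1)$ is bounded below by a positive constant on $U_\eta$. Integrating shows that the two displayed probabilities sum to $\Omega(T^{-1/2})$, so each is $\Omega(T^{-1/2})$.

The event $\{i_*=1,\pi_t\ne1\}$ incurs cost regret at least $c_2-c_1$. Summing over $t$ gives expected regret $\Omega(\sqrt T)$. ∎
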